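# Gradient descent GAN optimization can be locally unstable at infinite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous gradient descent on a GAN converges near a good equilibrium, provided that both players have finitely many parameters. We ask whether this guarantee survives as the width grows. We study a realizable GAN with uniform data, whose discriminator and generator have fixed Fourier features of Sobolev smoothness $r$ and $s$. The equilibrium is exponentially stable at every finite width, and its linearization is asymptotically stable at infinite width. Even so, when $r>2s-2$ and the data domain has one of a dense set of aspect ratios, periodic orbits approach the equilibrium polynomially fast in the width. At infinite width, arbitrarily small perturbations grow until the generator is a constant total variation distance from the data. Penalizing the generator by the discriminator's gradient norm does not prevent this, and a zero-centered gradient penalty only moves the threshold to $r>2s$. For $r>10$ both thresholds are exact: at or below them, training converges on an $\ell^1$ ball of weights whose radius is independent of the width.

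## 1 Introduction

A generative adversarial network (GAN) [Goodfellow et al., 2014] trains a generator $G$ against a discriminator $D$ through the problem

$$\min_G\max_D\; V(G,D)=\mathbb E_{x\sim p_{\rm data}}[f(D(x))]+\mathbb E_{z\sim p_{\rm latent}}[f(-D(G(z)))].$$

The traditional GAN uses the logistic loss $f(t)=-\log(1+e^{-t})$, and the Wasserstein GAN (WGAN) uses $f(t)=t$.

Nagarajan and Kolter [2017] proved that simultaneous gradient descent on the traditional GAN is locally exponentially stable, under four assumptions on the equilibrium. They also gave a regularizer that extends the conclusion to the WGAN. Mescheder et al. [2018] showed that, with a gradient penalty on the discriminator, the assumption on the supports of the distributions can be dropped.

These theorems provide a neighborhood of convergence for each finite-dimensional model, but do not say how it depends on the size of the model. Convergence must slow down as finer features are added. One might still hope that the neighborhood survives, so that a very wide GAN started close to the true distribution stays close to it.

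**Our contributions.** We construct a family of GANs in which this question has an exact answer.

> Local stability can be lost in the infinite-width limit even though it holds at every finite width. In our family, the transition occurs when the discriminator has about twice as many derivatives as the generator.

The unstable models use the logistic loss, continuous-time updates and data of full support, and they satisfy all four assumptions of Nagarajan and Kolter at each finite width. In one explicit instance with frequencies up to $M$, an initialization at distance $O(M^{-1/2})$ from equilibrium travels to distance $\Omega(M^{1/2})$. Another, equally close, oscillates forever. Both phenomena persist under either regularizer above, at any fixed strength.

The cause is a resonance between two weakly damped oscillations that amplify each other. We complement the construction with a stability theorem that holds all the way up to the threshold where it starts to work.

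## 2 Background and related work

**GAN optimization and theory.** The WGAN cycles of Nagarajan and Kolter [2017] and the Dirac-GAN of Mescheder et al. [2018] fail to converge because of purely imaginary eigenvalues. In continuous time their trajectories stay near the equilibrium, and regularization restores convergence. In our example every eigenvalue has negative real part, and trajectories nevertheless leave.

The closest infinite-dimensional analysis is that of Khrulkov et al. [2021], who prove convergence for the linearized GAN dynamics in a function space. Our results concern the nonlinear terms that linearization discards. Kernel models of wide discriminators are studied by Franceschi et al. [2022]. Becker et al. [2022, 2023] analyze their local dynamics when the real and generated distributions are finite point sets. Chu et al. [2020] show that smoothness helps when the discriminator is kept optimal, whereas we find that it can hurt under simultaneous updates. For mean-field games with entropic regularization, Seo et al. [2026] prove local exponential stability, and Mourrat and Pillaud-Vivien [2026] give a counterexample to global convergence. We know of no earlier result on nonlinear instability of a linearly stable GAN equilibrium in the wide limit, or on a threshold for it.

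**Resonant waves and nonlinear systems.** Several of our tools come from fluid and plasma dynamics.

- Resonances in which all participating waves grow are called *explosive* [Coppi et al., 1969; Craik and Adam, 1979].
- Steady waves formed by a damped mode and its second harmonic appear in Trulsen and Mei [1997].
- Basins that shrink as a power of the damping are familiar from shear flows [Trefethen et al., 1993].
- Proving instability through approximate solutions of high order is an idea of Grenier [2000].
- Our stability proof uses a Lyapunov function with a cross term [Villani, 2009] and frequency-wise time norms [Chemin and Lerner, 1995; Lei and Lin, 2011].

The proofs below do not rely on results from these papers.

## 3 GAN optimization dynamics at large width

We first define the model and check that it is linearly stable. We then state the instability theorem and its converse.

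### 3.1 The Fourier-feature GAN setting

Fix $r>4$, $s>1$ and an aspect ratio $L\ge2$. The latent variable $z=(x,y)$ is uniform on the square torus $(\mathbb R/2\pi\mathbb Z)^2$. The data are uniform on the torus with sides $2\pi$ and $2\pi L$. We write

$$G(x,y)=(x+g(x,y),\,Ly),\qquad D(x,Ly)=u(x,y).$$

This is a conditional GAN, in which the generator learns the first coordinate given the second. For a width $M\le\infty$, both players use the frequencies

$$\mathcal K_M=\{k=(j,m)\in\mathbb Z^2:\ j\neq0,\ |j|,|m|\le M\}.$$

We omit $j=0$ because the second marginal is always correct, and shifting $x$ by a function of $y$ preserves the uniform law. The networks are

$$u=\sum_{k\in\mathcal K_M}\sqrt{\kappa_k}\,\xi_ke^{ik\cdot z},\qquad g=\sum_{k\in\mathcal K_M}\sqrt{\gamma_k}\,\zeta_ke^{ik\cdot z},$$

$$\kappa_k=(j^2+m^2/L^2)^{-r},\qquad\gamma_k=(j^2+m^2)^{-s}.$$

Thus each player uses the isotropic Sobolev weights of its own input space.

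The trainable weights are $\theta_D=(\xi_k)$ and $\theta_G=(\zeta_k)$, with $\xi_{-k}=\bar\xi_k$ and $\zeta_{-k}=\bar\zeta_k$. Gradients are taken in the Euclidean norm $\|\theta\|_2$. We also use $\|\theta\|_1=\sum_k(|\xi_k|+|\zeta_k|)$. Since $\|g_x\|_\infty\le\|\theta\|_1$, small weights give a generated density equal to $1+O(\|\theta\|_1)$ times the true density everywhere.

The updates are

$$\dot\theta_D=\nabla_{\theta_D}\Big(V-\frac\rho2\,\mathbb E_{p_{\rm data}}|\nabla D|^2\Big),\qquad\dot\theta_G=-\nabla_{\theta_G}\Big(V+\eta\|\nabla_{\theta_D}V\|_2^2\Big).\tag{1}$$

Here $\eta\ge0$ is the strength of the Nagarajan–Kolter regularizer. The parameter $\rho\ge0$ is the strength of the zero-centered penalty on the input gradient [Roth et al., 2017; Mescheder et al., 2018].

The loss $f$ is logistic or linear. Rescaling time, $\eta$ and $\rho$, we normalize it to $f(0)=0$ and $f'(0)=1$. Then $\mu:=-2f''(0)$ equals $1$ for the traditional GAN and $0$ for the WGAN. We assume $\mu+\eta+\rho>0$, which excludes only the unregularized WGAN.

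### 3.2 Why does the Jacobian not settle the question?

At $\theta=0$ the generator matches the data and the discriminator vanishes. The linearization detects no instability there, at any width.

**Proposition 3.1.** *For $M<\infty$, the equilibrium $\theta=0$ is locally exponentially stable. With the logistic loss it satisfies Assumptions I–IV of Nagarajan and Kolter. For $M=\infty$, the linearized system is asymptotically stable in both $\|\cdot\|_1$ and $\|\cdot\|_2$.*

*Proof.* The quadratic part of $V$ is $-\frac\mu2\int u^2-\int u_xg$, with integrals taken against the uniform probability measure. The Jacobian therefore splits into blocks

$$J_k=\begin{bmatrix}-q_k&i\omega_k\\ i\omega_k(1-2\eta\mu\kappa_k)&-2\eta\omega_k^2\end{bmatrix},\qquad\begin{aligned}\omega_k&=j\sqrt{\kappa_k\gamma_k},\\ q_k&=\kappa_k\big(\mu+\rho(j^2+m^2/L^2)\big).\end{aligned}\tag{2}$$

The trace is negative and the determinant is $\omega_k^2(1+2\eta(q_k-\mu\kappa_k))>0$. So each block is Hurwitz, and for finite $M$ the equilibrium is isolated and exponentially stable.

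Assumptions I and II ask for a matching generator, a zero discriminator, $f''(0)<0$ and $f'(0)\ne0$, all of which hold. Assumption III concerns the null spaces of two matrices $K_{DD}$ and $K_{DG}$. These are trivial, since the singular values are $\kappa_k$ and $|\omega_k|$. Assumption IV, equality of supports, holds because nearby generators are diffeomorphisms.

For all but finitely many $k$, the form $(1-2\eta\mu\kappa_k)|\xi_k|^2+|\zeta_k|^2$ is within a factor two of the squared norm, and it is nonincreasing under $J_k$. Hence $\sup_{k,\,t\ge0}\|e^{tJ_k}\|<\infty$. The last claim follows by dominated convergence. ∎

When $r>s+1$, the high-frequency blocks rotate much faster than they decay. A small nonlinear force that stays in phase with the rotation then has many periods in which to act.

### 3.3 Local instability for smooth discriminators

Let $\ell_*$ be the unique positive solution of

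$$(1+\ell_*^2)^s\,(1+\ell_*^2/L^2)^r=4^{r+s}.\tag{3}$$

Call $L$ *resonant* if $\ell_*$ is rational. Since $\ell_*$ is continuous and strictly increasing in $L$, resonant values are dense in $[2,\infty)$. Define

$$\beta=\begin{cases}r-2s+2&\text{for the traditional GAN with }\rho=0\text{ and any }\eta,\\ r-2s&\text{for either loss with }\rho>0\text{ and any }\eta,\\ r&\text{for the WGAN with }\rho=0\text{ and }\eta>0.\end{cases}$$

**Theorem 3.2.** *Suppose that $\beta>0$ and $L$ is resonant. There are $c,C,n_0>0$ such that, for every integer $n\ge n_0$ and every width $n\le M\le\infty$, the system (1) has the following two solutions.*

1. *An escaping solution, with $\|\theta(0)\|_1\le Cn^{-\beta}$ and, at some later time $t$,*
$$\mathrm{TV}(p_{\theta_G(t)},p_{\rm data})\ge c,\qquad\|\theta(t)\|_2\ge c\,n^{s-1}.$$
2. *A nonconstant periodic solution, with $\|\theta(t)\|_1\le Cn^{-\beta}$ for all $t$. Its generator stays at a fixed positive total variation distance from the data.*

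*For arbitrary $L\ge2$, the same holds with exponent $\min(\beta,2-s)$ if $s<2$. If $s<3$, it holds with exponent $\min(\beta,3-s)$ for infinitely many $n$.*

Taking $n=M$ shows that the basin of attraction contains no ball about the equilibrium of radius larger than $CM^{-\beta}$, in either norm. Taking $M=\infty$ shows that the equilibrium is neither Lyapunov stable nor locally attracting. The instance in the introduction is $r=9/2$, $s=3/2$, $L=2$.

The proof is in Appendix B, and we outline the mechanism here. By (3), the waves with frequencies $(N,\pm\ell_*N)$ and $(2N,0)$ travel in the $x$ direction at the same speed. In a frame moving with them, and in suitable units, their amplitudes approximately obey

$$A_1'=2\bar A_1A_2-d_1A_1,\qquad A_2'=A_1^2-d_2A_2.$$

If the quadratic terms had opposite signs, the waves would only exchange energy. The signs agree because the two players measure frequency in different geometries. As a result, both waves can grow once their amplitudes exceed the damping $d_i$.

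Without regularization, the waves oscillate at rate $N^{1-r-s}$ and decay at rate $N^{-2r}$, so $d_i\asymp N^{s-r-1}$. A density ripple of amplitude $a$ needs weights of size $aN^{s-1}$. The smallest growing ripple therefore has weights of size $N^{2s-r-2}$, which gives the first value of $\beta$. The gradient penalty multiplies the damping by $N^2$. The generator regularizer adds only $O(\eta N^{1-r-s})$ to $d_i$.

### 3.4 Width-independent stability below the threshold

Other interactions between modes might have destroyed stability earlier. The next theorem, proved in Appendix C, rules this out.

**Theorem 3.3.** *Let $r>10$, $\eta=0$ and $L\ge2$. Suppose that $\beta\le0$, that is, $r\le2s-2$ when $\rho=0$ and $r\le2s$ when $\rho>0$. There are $\delta_0,C>0$, independent of $M\le\infty$, such that $\|\theta(0)\|_1\le\delta_0$ implies*

$$\sup_{t\ge0}\|\theta(t)\|_1\le C\|\theta(0)\|_1,\qquad\lim_{t\to\infty}\|\theta(t)\|_1=0.$$

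No spectral gap is needed: the eigenvalues in (2) accumulate at zero on both sides of the threshold. Combining the two theorems gives the exact transition.

**Corollary 3.4.** *Let $r>10$, $\eta=0$ and $M=\infty$, and let $L$ be resonant. The unregularized traditional GAN is locally asymptotically stable in $\|\cdot\|_1$ if and only if $r\le2s-2$. With a gradient penalty $\rho>0$ and either loss, this holds if and only if $r\le2s$.*

## 4 Conclusion

The local stability theorems for GANs cannot be made independent of the width under their existing hypotheses. In the family studied here, the missing hypothesis is a bound on the smoothness of the discriminator relative to the generator. A gradient penalty on the discriminator relaxes that bound by exactly two derivatives, while the generator regularizer does not relax it at all.

The analysis has limitations. The features are fixed. The instability is a high-frequency pattern, so it is large in total variation but small in Wasserstein distance. We do not claim that the periodic orbits attract, or that typical initializations escape. Finally, Theorem 3.2 holds in both norms, but Theorem 3.3 is proved only in $\|\cdot\|_1$. The exact threshold in the Euclidean norm, and for non-resonant aspect ratios, remains open.

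# Appendix

## A Preliminaries

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $r,s,L,\eta,\rho$. They never depend on the width, on time, or on the integers $N,N'$ introduced below.

Let $K$ and $\Gamma$ be the Fourier multipliers with symbols $\kappa_k$ and $\gamma_k$ on $\mathcal K_M$, and zero elsewhere. Write $v\circ G$ for $v(x+g(x,y),y)$. Let $p$ be the law of $(x+g,y)$, identified with its density when it has one. Then (1) reads

$$\dot u=\psi+\rho K(u_{xx}+L^{-2}u_{yy}),\qquad\dot g=\Gamma\big[(w+2\eta f'(-u)\psi)_x\circ G\big],\tag{4}$$

where $\psi=K[f'(u)-pf'(-u)]$ and $w=-f(-u)$.

**Lemma A.1.** *For some $\vartheta\in(0,1)$, $V$ is $C^{3,\vartheta}$ on $\|\cdot\|_2$-bounded sets, uniformly in $M$. Solutions of (1) are unique and global. On bounded sets,*

$$|\dot\xi_k|\lesssim|k|^{2-r}\|\theta\|_2,\qquad|\dot\zeta_k|\lesssim|k|^{-s}\|\theta\|_2,\qquad\|\dot\theta\|_1\lesssim\|\theta\|_2.$$

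*Proof.* Since $r>4$ and $s>1$, Sobolev embedding gives $\|u\|_{C^{3,\vartheta}}+\|g\|_\infty\lesssim\|\theta\|_2$. Differentiating under the integral gives the regularity of $V$, so the vector field is $C^1$. It has linear growth because $f'$ and $f''$ are bounded.

The $k$th Fourier coefficient of $f'(u)-pf'(-u)$ is $O(\|u\|_\infty+|k|\,\|g\|_\infty)$. With (4), this gives the first bound, which is summable in $k$. The function to which $\Gamma$ is applied in (4) has $L^2$ norm $O(\|\theta\|_2)$, which gives the second. The third follows by Cauchy–Schwarz, since $\sum\gamma_k<\infty$. ∎

## B Local instability

We rescale a high-frequency invariant subspace, compute the resonance in it, and then construct the two solutions.

### B.1 Rescaling

Take positive integers $N,N'$ with $\max(2N,N')\le M$. Put $\ell=N'/N$, $X=Nx$ and $Y=N'y$. Let $\mathcal H$ consist of the real pairs $(u,g)$ spanned by the available features

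$$e^{ijX}\cos mY,\qquad j\ne0,\quad m\ge0,\quad j\equiv m\pmod2.$$

This is the fixed space of the reflection $y\mapsto-y$ and the translations by $(2\pi/N,0)$, $(0,2\pi/N')$ and $(\pi/N,\pi/N')$. These maps preserve the Euclidean norm, $V$ and both penalties. Hence $\mathcal H$ is invariant, and gradients on it may be computed within it.

Set $\lambda=N^{s-r-1}$ and

$$u=\lambda\,\tilde u(X,Y),\qquad g=N^{-1}\tilde g(X,Y),\qquad\tau=N^{1-r-s}t.$$

Define the weights of $U=(\tilde u,\tilde g)$ using the symbols

$$\tilde\kappa_{jm}=(j^2+\ell^2m^2/L^2)^{-r},\qquad\tilde\gamma_{jm}=(j^2+\ell^2m^2)^{-s}.$$

The weights of both players are then multiplied by the same factor:

$$\|\theta\|_i=N^{s-1}\|U\|_i\qquad(i=1,2).\tag{5}$$

Also $V=\lambda\tilde V$, where $\tilde V$ has loss $\tilde f(t)=f(\lambda t)/\lambda$. Since $\lambda/N^{2s-2}=N^{1-r-s}$, the pair $U$ solves a system of the form (1) in time $\tau$. The parameters $\mu,\rho,\eta$ are replaced by

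$$\varepsilon_1=\mu N^{s-r-1},\qquad\varepsilon_2=\rho N^{s-r+1},\qquad\varepsilon_3=\eta N^{1-r-s}.$$

Their sum $\varepsilon$ is positive and satisfies

$$N^{s-1}\varepsilon\lesssim N^{-\beta}.\tag{6}$$

In the lemmas of this appendix we drop the tildes, write $\|\cdot\|$ for $\|\cdot\|_2$, and assume that $|\ell-\ell_*|+\varepsilon$ is below a small constant.

The rescaled system is

$$U'=F(U)=J_0U+\mathcal N_0(U)+\mathcal P(U),\qquad\mathcal P=\sum_{i=1}^3\varepsilon_iF_i.$$

Here $J_0+\mathcal N_0$ is the unregularized WGAN field. The term $F_1$ comes from the loss $(f(\lambda t)-\lambda t)/\lambda^2$, and $F_2,F_3$ come from the penalties. Expanding $\int u-\int u\circ G$ gives

$$J_0U=(Kg_X,\ \Gamma u_X),\qquad\mathcal N_0=B+\mathcal T,\qquad B(U)=\big(-\tfrac12K(g^2)_{XX},\ \Gamma(u_{XX}g)\big).$$

The operator $J_0$ is bounded and skew-adjoint. The proof of Lemma A.1 applies uniformly to the rescaled system. The maps $\mathcal T$ and $\mathcal P$ vanish at $0$, and on the unit ball

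$$\begin{gathered}\|D\mathcal N_0(U)\|\lesssim\|U\|,\qquad\|D\mathcal T(U)\|\lesssim\|U\|^{1+\vartheta},\\ \|D\mathcal P(U)\|\lesssim\varepsilon,\qquad\|\mathcal P(U)-D\mathcal P(0)U\|\lesssim\varepsilon\|U\|^2.\end{gathered}\tag{7}$$

For $F_3$, the last bound holds because $F_3$ is a Lipschitz family of operators applied to $\nabla_{\theta_D}V$, which is $C^2$ and vanishes at $0$.

### B.2 The resonant pair

Put $v_{jm}=\sqrt{\kappa_{jm}\gamma_{jm}}$ and $P_{jm}=\sqrt{\kappa_{jm}/\gamma_{jm}}$. For $j>0$, the operator $J_0$ has two orthogonal eigenvectors with $g=e^{ijX}\cos mY$:

- the *forward* wave $u=-P_{jm}g$, with eigenvalue $-ijv_{jm}$;
- the *backward* wave $u=P_{jm}g$, with eigenvalue $ijv_{jm}$.

A pair with coefficients $(\hat u,\hat g)$ thus has forward amplitude $\frac12(\hat g-\hat u/P_{jm})$.

We use the subscripts $1$ and $2$ for $(j,m)=(1,1)$ and $(2,0)$. Let $\mathcal E\cong\mathbb C^2$ be the space of pairs

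$$g=A_1e^{iX}\cos Y+A_2e^{2iX}+\text{c.c.},\qquad u=-P_1A_1e^{iX}\cos Y-P_2A_2e^{2iX}+\text{c.c.},$$

where c.c. denotes the complex conjugate. Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and put

$$\Omega=v_2\partial_X+J_0,\qquad\delta=v_2-v_1,\qquad\Delta=\varepsilon+|\delta|.$$

Equation (3) says that $v_1=v_2$ at $\ell=\ell_*$, so $|\delta|\lesssim|\ell-\ell_*|$.

**Lemma B.1.** *The operator $\Omega$ acts on $\mathcal E$ as $\mathrm{diag}(i\delta,0)$. On $\mathcal E^\perp$, the inverse of $\Omega+\sigma\partial_X$ is uniformly bounded and continuous in $\sigma$ for small $|\sigma|$. After multiplying the coordinates $A_1,A_2$ by positive constants of order one,*

$$\Pi B(A)=(2\bar A_1A_2,\ A_1^2).\tag{8}$$

*Proof.* The eigenvalues of $\Omega+\sigma\partial_X$ are $ij(v_2+\sigma\mp v_{jm})$. The speed $v_{jm}$ decreases strictly in both $j$ and $m$. Every admissible index with $j>0$, other than $(1,1)$ and $(2,0)$, dominates one of $(1,3),(3,1),(2,2),(4,0)$ coordinatewise. Its speed is therefore below $v_2$ by a fixed amount. This proves the first two claims.

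On $\mathcal E$, direct multiplication gives the following coefficients.

| | $e^{iX}\cos Y$ | $e^{2iX}$ |
|---|---|---|
| $-\frac12(g^2)_{XX}$ | $\bar A_1A_2$ | $A_1^2$ |
| $u_{XX}g$ | $(P_1+4P_2)\bar A_1A_2$ | $\frac12P_1A_1^2$ |

Since $\kappa_i/P_i=\gamma_iP_i$, the forward amplitudes of $B(A)$ are $b_1\bar A_1A_2$ and $b_2A_1^2$, where

$$b_1=2\gamma_1P_2,\qquad b_2=\tfrac14\gamma_2(P_1-2P_2).$$

We claim that $b_2>0$. At $\ell=\ell_*$ we have $P_1/P_2=\gamma_2/\gamma_1=((1+\ell_*^2)/4)^s$. Suppose that this ratio were at most $2$. Then $\ell_*^2<7$, and $L\ge2$ would bound the left side of (3) by $2\cdot4^s(11/4)^r<4^{r+s}$, a contradiction.

So $b_2$ is positive and bounded away from zero for $\ell$ near $\ell_*$. The coordinates $\sqrt{b_1b_2/2}\,A_1$ and $(b_1/2)A_2$ give (8). ∎

We use these coordinates from now on. The next lemma converts amplitude into statistical distance.

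**Lemma B.2.** *If $U$ is a translate in $X$ of $A+O(|A|^2)$, with $A\in\mathcal E$ sufficiently small, then the generator of the original system is at total variation distance $\gtrsim|A|$ from the data.*

*Proof.* Let $\phi$ be $e^{-iX}\cos Y$ or $e^{-2iX}$. It is bounded by one and has mean zero under the data. Its mean under the generator is

$$\int\phi\circ G=\int\phi_X\,g+O(\|g\|_\infty^2).$$

For the choice corresponding to the larger $|A_i|$, this has modulus at least $c|A|-C|A|^2$. ∎

### B.3 An escaping solution

**Lemma B.3.** *There is a solution with $\|U(0)\|_1\lesssim\Delta$ along which $\|U\|$ and the total variation distance later exceed a fixed positive constant simultaneously.*

*Proof.* Write $\mathcal N=\mathcal N_0+\mathcal P$ and $a=|A|$. By (7), there is $C_0$ such that $\mathcal N$ is $C_0a$-Lipschitz on the ball of radius $2a$ about $A$, whenever $a$ is small and $\varepsilon\le a$. Fix an integer $Q\ge2C_0+4$. All later constants may depend on $Q$.

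*Step 1: an approximately invariant manifold.* We look for a polynomial $h:\mathcal E\to\mathcal E^\perp$ that nearly solves

$$Dh(A)\Phi(A)=\Omega h(A)+\Pi^\perp\mathcal N(A+h(A)),\qquad\Phi(A):=\Omega A+\Pi\mathcal N(A+h(A)).\tag{9}$$

Expand in $A,\bar A,\delta,\varepsilon_1,\varepsilon_2,\varepsilon_3$, giving each degree one. The remaining dependence on $\ell$ and $\lambda$ is kept in the coefficients, which are uniformly bounded. Write $h=h_2+\dots+h_Q$ in homogeneous parts.

Both $\mathcal N$ and $\Phi$ begin in degree two. Hence the degree $q$ part of (9) expresses $\Omega h_q$ in terms of $h_2,\dots,h_{q-1}$, and Lemma B.1 lets us solve successively. The Taylor coefficients of $\mathcal N$ are built from products, derivatives and Fourier multipliers. So $h$ takes values in trigonometric polynomials of bounded degree, and has bounded coefficients.

For small trigonometric polynomials of bounded degree, $G$ is a diffeomorphism, and $p$ is jointly smooth in position and in the coefficients. By (4), the restrictions of $\mathcal N_0$ and the $F_i$ to this finite-dimensional space are $C^\infty$ maps into $\mathcal H$, with uniform bounds.

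Taylor's theorem now gives the following for $\Delta\le a\le a_0$, where $a_0$ is a small constant. The error in (9) is at most $C_Qa^{Q+1}$, we have $\|h(A)\|\lesssim a^2$, and by (8)

$$\Phi(A)=\nabla I(A)+O(\Delta a+a^3),\qquad I(A)=\mathrm{Re}(\bar A_1^2A_2).$$

The gradient is taken in $\mathbb C^2=\mathbb R^4$.

*Step 2: growth on the manifold.* Let $A'=\Phi(A)$, and put $\mathcal I=I/a^3$ and $\varpi=|A_1|^2/a^2$. Since $I$ is homogeneous of degree three and $|\nabla I|^2=a^4\varpi(4-3\varpi)$,

$$a'=3\mathcal Ia^2+O(\Delta a+a^3),\qquad\mathcal I'=a\big(\varpi(4-3\varpi)-9\mathcal I^2\big)+O(\Delta+a^2).$$

If $\mathcal I=1/3$, then $\varpi\sqrt{1-\varpi}\ge1/3$. This forces $\varpi\in[0.4,0.9]$, and so $\varpi(4-3\varpi)-1\ge0.12$.

Choose $C_1$ large and $a_0$ small. While $C_1\Delta\le a\le a_0$, the condition $\mathcal I\ge1/3$ is then preserved, and it implies

$$a'\ge a^2/2.\tag{10}$$

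Start from $A(0)=C_1\Delta\,(\sqrt{2/3},\sqrt{1/3})$, where $\mathcal I=2/(3\sqrt3)>1/3$. Then $a$ increases to $a_0$ in finite time.

*Step 3: comparison with a true solution.* Let $U_{\rm app}(\tau)$ be $A+h(A)$ evaluated at $(X-v_2\tau,Y)$. By (9) and translation invariance, it solves the rescaled system up to an error $C_Qa^{Q+1}$.

Let $U$ be the exact solution with the same initial value, and put $R=U-U_{\rm app}$. As long as $\|R\|\le a$, skew-adjointness of $J_0$ gives

$$\frac{d}{d\tau}\|R\|\le C_0a\|R\|+C_Qa^{Q+1}.$$

By (10) and the choice of $Q$,

$$(C_Qa^Q)'\ge(C_0+2)\,C_Qa^{Q+1}.$$

Thus $C_Qa^Q$ is a strict supersolution. For small $a_0$ it is less than $a$, so $\|R\|\le C_Qa^Q$ until $a=a_0$.

At that time $U$ is a translate of $A+O(a_0^2)$. Hence $\|U\|\gtrsim a_0$ and Lemma B.2 applies. Finally, $U(0)$ is a trigonometric polynomial of bounded degree and size $O(\Delta)$, so $\|U(0)\|_1\lesssim\Delta$. ∎

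### B.4 A periodic solution

**Lemma B.4.** *There is a nonconstant periodic solution with $\|U\|_1\lesssim\Delta$, whose generator is at a constant positive total variation distance from the data.*

*Proof.* We look for a traveling wave $U=W(X-(v_2+\sigma)\tau,Y)$. It must satisfy

$$(\Omega+\sigma\partial_X)W+\mathcal N_0(W)+\mathcal P(W)=0.\tag{11}$$

*Step 1: reduction to $\mathcal E$.* Write $W=A+R$ with $R\in\mathcal E^\perp$, and take $|A|,|\sigma|\lesssim\Delta$. By Lemma B.1 and (7), the $\mathcal E^\perp$ component of (11) can be solved for $R$ by contraction. The solution is continuous in $(A,\sigma)$ and is $O(\Delta^2)$.

Let $R^0$ be the corresponding solution when $\mathcal P$ is dropped. It is $O(\Delta^2)$ and $O(\Delta)$-Lipschitz in $A$, and $\|R-R^0\|\lesssim\varepsilon\Delta$.

Evaluating the rescaled blocks (2) on the forward vector $(-1,1)/\sqrt2$ gives

$$\Pi D\mathcal P(0)A=-(d_1A_1,d_2A_2)+O(\varepsilon^2|A|),\qquad d_i=\tfrac12q_i+\varepsilon_3\omega_i^2\asymp\varepsilon.$$

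The $\mathcal E$ component of (11) is therefore

$$\begin{aligned}(i(\sigma+\delta)-d_1)A_1+2\bar A_1A_2+H_1+O(\varepsilon\Delta^2)&=0,\\(2i\sigma-d_2)A_2+A_1^2+H_2+O(\varepsilon\Delta^2)&=0,\end{aligned}\tag{12}$$

where $H=\Pi[\mathcal N_0(A+R^0)-B(A)]$. By (7), $H$ is $O(\Delta^{2+\vartheta})$ and is $O(\Delta^{1+\vartheta})$-Lipschitz in $A$.

*Step 2: reversibility.* Since $\varepsilon$ may be much smaller than $\Delta$, we need one more property of $H$. The isometry $(SU)(X,Y)=-U(-X,Y)$ anticommutes with $\partial_X$, $J_0$, $\mathcal N_0$ and $B$. It acts on $\mathcal E$ by $A\mapsto-\bar A$. Uniqueness of $R^0$ then gives $H(-\bar A)=\overline{H(A)}$. In particular, $H$ is real when $A$ is purely imaginary.

Substitute $A_1=i\sqrt b\,|Z|$ and $A_2=-Z$, where $b\asymp1$, $|Z|\asymp\Delta$ and $|\mathrm{Re}\,Z|\lesssim\varepsilon$. When $\mathrm{Re}\,Z=0$, each $H_i/A_i$ is imaginary. In general, $Z$ can be rotated to the imaginary axis along an arc of length $O(\varepsilon)$, on which $H_i/A_i$ is $O(\Delta^\vartheta)$-Lipschitz. Hence $\mathrm{Re}(H_i/A_i)=O(\varepsilon\Delta^\vartheta)$.

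*Step 3: a fixed point.* Divide the equations (12) by $A_1$ and $A_2$, and separate real and imaginary parts:

$$\begin{aligned}2\,\mathrm{Re}\,Z&=d_1+O(\varepsilon\Delta^\vartheta),&\sigma+\delta+2\,\mathrm{Im}\,Z&=O(\Delta^{1+\vartheta}),\\ b\,\mathrm{Re}\,Z&=d_2+O(\varepsilon\Delta^\vartheta),&2\sigma-b\,\mathrm{Im}\,Z&=O(\Delta^{1+\vartheta}).\end{aligned}$$

The errors are continuous in the unknowns. Without them, the solution is

$$\mathrm{Re}\,Z=\frac{d_1}2,\qquad b=\frac{2d_2}{d_1},\qquad\mathrm{Im}\,Z=-\frac{2\delta}{4+b},\qquad\sigma=-\frac{b\delta}{4+b}.$$

Take the box about this point with respective half-widths $\iota\varepsilon,\iota,\iota\Delta,\iota\Delta$, for a small constant $\iota$. The size conditions of Step 2 hold throughout the box.

Define a map by evaluating the errors at a point of the box, and then solving the four equations with those errors held fixed. It is continuous, and for small $\Delta$ it sends the box into itself. Brouwer's theorem gives a solution of (11) with $|A|\asymp\Delta$.

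The resulting wave is periodic and nonconstant, since $A\ne0$ and $v_2+\sigma\ne0$. Because $|j|\ge1$, Lemma A.1 gives

$$\|W\|_1\le\|W_X\|_1\lesssim\|F(W)\|_1\lesssim\|W\|\lesssim\Delta.$$

The distance to the uniform law is invariant under translation, and it is positive by Lemma B.2. ∎

### B.5 Proof of Theorem 3.2

If $L$ is resonant, choose $N\asymp n$ so that $N'=\ell_*N$ is an integer and $\max(2N,N')\le n$. Then $\delta=0$, so $N^{s-1}\Delta\lesssim n^{-\beta}$ by (6). For large $n$, Lemmas B.3 and B.4 apply, and (5) turns their conclusions into the two claims.

For general $L$, let $N'$ be the integer nearest to $\ell_*N$. Then $|\delta|\lesssim N^{-1}$, so $N^{s-1}\Delta\lesssim N^{-\beta}+N^{s-2}$. By Dirichlet's approximation theorem, infinitely many $N$ admit $|\ell-\ell_*|\le N^{-2}$. For these, $N^{s-2}$ improves to $N^{s-3}$. ∎

## C Width-independent stability

We return to the original variables and assume the hypotheses of Theorem 3.3. Let $\nu=0$ if $\rho=0$ and $\nu=1$ if $\rho>0$. Put

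$$r_D=r-\nu,\qquad r_G=\max(r-\nu,\ s+\nu).$$

The hypotheses give $s>5$ and

$$2s-r_G\ge2-\nu.\tag{13}$$

By (4), each mode satisfies

$$\dot\xi_k=-q_k\xi_k+i\omega_k\zeta_k+\sqrt{\kappa_k}\,\hat\varphi_k,\qquad\dot\zeta_k=i\omega_k\xi_k+\sqrt{\gamma_k}\,\hat\chi_k,$$

where

$$\varphi=f'(u)-pf'(-u)+\mu u-g_x,\qquad\chi=w_x\circ G-u_x.$$

Set $d_k=|k|^{-2r_G}$. Since $q_k\asymp|k|^{-2r_D}$ and $|\omega_k|\gtrsim|k|^{-r-s}$,

$$d_k\lesssim q_k,\qquad d_k\lesssim|\omega_k|,\qquad d_kq_k\lesssim\omega_k^2.\tag{14}$$

Fix a time interval $[0,T]$. With all Lebesgue norms in the next display taken in time, define

$$Z_k=\|\xi_k\|_{L^\infty}+\|\zeta_k\|_{L^\infty}+\sqrt{q_k}\,\|\xi_k\|_{L^2}+\sqrt{d_k}\,\|\zeta_k\|_{L^2},\qquad Z=\sum_kZ_k,$$

$$[v]_{a,\alpha}=\sum_{k\in\mathbb Z^2}(1+|k|)^\alpha\,\|\hat v_k\|_{L^{1/a}}.$$

We call $a$ the *time index*. By Hölder's inequality, time indices add under products. Put

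$$\alpha_D(a)=r-2r_Da,\qquad\alpha_G(a)=s-2r_Ga.$$

Interpolating between $L^2$ and $L^\infty$ gives

$$[u]_{a,\alpha_D(a)}+[g]_{a,\alpha_G(a)}\lesssim Z\qquad(0\le a\le\tfrac12).\tag{15}$$

**Lemma C.1.** *For any decompositions $\varphi=\sum\varphi_i$ and $\chi=\sum\chi_i$ into finitely many terms, and any $a_i,a_i'\in[0,\frac12]$,*

$$Z\lesssim\|\theta(0)\|_1+\sum_i[\varphi_i]_{1-a_i,\,-\alpha_D(a_i)}+\sum_i[\chi_i]_{1-a_i',\,-\alpha_G(a_i')}.$$

*Proof.* Fix $k$ and drop the subscript. Let $b=\iota d/\omega$ for a small constant $\iota>0$, and put

$$E=|\xi|^2+|\zeta|^2-2b\,\mathrm{Re}(i\bar\xi\zeta).$$

By (14), $E\asymp|\xi|^2+|\zeta|^2$ and $|b|q\lesssim\iota\sqrt{dq}$. The linear terms contribute to $\dot E$ the amount

$$-2q|\xi|^2-2\iota d|\zeta|^2+2\iota d|\xi|^2+2bq\,\mathrm{Re}(i\bar\xi\zeta)\le-q|\xi|^2-\iota d|\zeta|^2.$$

Integrating in time gives

$$Z_k^2\lesssim E(0)+\int_0^T\Big(\sqrt\kappa\,|\hat\varphi|\,(|\xi|+|b\zeta|)+\sqrt\gamma\,|\hat\chi|\,(|\zeta|+|b\xi|)\Big)dt.$$

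We have $|b|\lesssim1$, $b^2q\lesssim d$ and $d\lesssim q$. So for $a\in[0,\frac12]$,

$$\big\||\xi|+|b\zeta|\big\|_{L^{1/a}}\lesssim q^{-a}Z_k,\qquad\big\||\zeta|+|b\xi|\big\|_{L^{1/a}}\lesssim d^{-a}Z_k.$$

Apply Hölder's inequality to each term of the decompositions, solve the resulting quadratic inequality for $Z_k$, and sum over $k$. The weights that appear are $\sqrt\kappa\,q^{-a}\asymp|k|^{-\alpha_D(a)}$ and $\sqrt\gamma\,d^{-a}=|k|^{-\alpha_G(a)}$. ∎

**Lemma C.2.** *If $Z$ is below a small constant, then $Z\lesssim\|\theta(0)\|_1+Z^2$.*

*Proof.* Put $a_*=s/(2r_G)\in(0,\frac12]$ and $a^*=\frac12-a_*$. From (13), $r>10$ and $s>5$ we get

$$\alpha_G(a_*)=0,\qquad\alpha_G(a^*)\ge2-\nu,\qquad\alpha_G(\tfrac14)\ge\tfrac12,\qquad\alpha_G(\tfrac15)\ge1,$$

$$\alpha_D(\tfrac12)=\nu,\qquad\alpha_D(\tfrac3{10})>4,\qquad\alpha_D(\tfrac14)>5.$$

Since $\|g\|_{C^1}\lesssim Z$, the generator is a diffeomorphism and $\|p-1\|_{L^1}\lesssim\|g_x\|_\infty$.

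The norm $[\cdot]_{0,r}+[\cdot]_{1/2,\nu}$ is submultiplicative, and $f$ is analytic at zero. Expanding in power series and interpolating, we find that $w$ and $u^\flat:=f'(-u)-1$ obey the same bounds (15) as $u$. The same expansion gives

$$[w-u]_{1,0}+[f'(u)-f'(-u)+\mu u]_{1,0}\lesssim Z^2.\tag{16}$$

We now bound each term in Lemma C.1 by $O(Z^2)$, stating the index $a$ used for it.

*The discriminator terms.* Write

$$\varphi=\big(f'(u)-f'(-u)+\mu u\big)-(p-1)u^\flat-\tfrac12(g^2)_{xx}-\varphi_{\rm rem},$$

where $\varphi_{\rm rem}=p-1+g_x-\tfrac12(g^2)_{xx}$.

1. The first term is covered by (16), with $a=0$.

2. Every Fourier coefficient of $(p-1)u^\flat$ is $O(\|g_x\|_\infty\|u^\flat\|_\infty)$. This is $O(Z^2)$ at time index $\frac15+\frac12$. Take $a=\frac3{10}$. The sum over $k$ converges because $\alpha_D(\frac3{10})>2$.

3. For the quadratic term take $a=\frac12$:
$$[(g^2)_{xx}]_{1/2,-\nu}\lesssim[g]_{a_*,0}\,[g]_{a^*,2-\nu}\lesssim Z^2.$$

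4. Taylor expansion of $\hat p_k=\int e^{-ik\cdot z}e^{-ijg}$ bounds the $k$th coefficient of $\varphi_{\rm rem}$ by $|k|^3\|g\|_\infty^3$. The factor $\|g\|_\infty^3$ is $O(Z^3)$ at time index $\frac34$. Take $a=\frac14$. The sum converges because $\alpha_D(\frac14)>5$.

*The generator terms.* Write

$$\chi=(w-u)_x+w_{xx}g+\chi_{\rm rem},\qquad\chi_{\rm rem}=g^2\int_0^1(1-\sigma)\,w_{xxx}(x+\sigma g,y)\,d\sigma.$$

1. The first term is covered by (16), with $a=0$.

2. If $k=k_0+k_1$, then $|k_0|^2\lesssim|k_0|^\nu(|k|^{2-\nu}+|k_1|^{2-\nu})$. So the $k$th coefficient of $w_{xx}g$ splits into two parts, bounded by constant multiples of
$$|k|^{2-\nu}\sum_{k_0+k_1=k}|k_0|^\nu|\hat w_{k_0}|\,|\hat g_{k_1}|\qquad\text{and}\qquad\sum_{k_0+k_1=k}|k_0|^\nu|\hat w_{k_0}|\,|k_1|^{2-\nu}|\hat g_{k_1}|.$$
With $a=a^*$, the first contributes $O([w]_{1/2,\nu}[g]_{a_*,0})$. With $a=a_*$, the second contributes $O([w]_{1/2,\nu}[g]_{a^*,2-\nu})$. Both are $O(Z^2)$.

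3. We have $\|\chi_{\rm rem}\|_{H^1}\lesssim\|w\|_{C^4}\|g\|_\infty\|g\|_{C^1}$. This is $O(Z^3)$ at time index $\frac3{10}+\frac14+\frac15=\frac34$. Take $a=\frac14$, and recall that $\alpha_G(\frac14)\ge\frac12$. Since $(1+|k|)^{-3/4}\in\ell^4(\mathbb Z^2)$, two applications of Hölder's inequality in $k$ give
$$[\chi_{\rm rem}]_{3/4,-1/2}\lesssim\big\|(1+|k|)^{1/4}\hat\chi_{{\rm rem},k}\big\|_{L^{4/3}_t\ell^{4/3}_k}\lesssim\|\chi_{\rm rem}\|_{L_t^{4/3}H^1}\lesssim Z^3.$$

Lemma C.1 now gives the claim. ∎

**Proof of Theorem 3.3.** By Lemma A.1, on each bounded time interval the coordinates of $\theta$ are Lipschitz with summable Lipschitz constants. So $Z=Z(T)$ is finite and continuous in $T$, and $Z(0)=\|\theta(0)\|_1$.

If $\|\theta(0)\|_1$ is small, Lemma C.2 and continuity give $Z(T)\le C\|\theta(0)\|_1$ for all $T$. This proves the first claim.

Each $\xi_k$ and $\zeta_k$ is then square integrable and Lipschitz on $[0,\infty)$, so it tends to zero. The coordinates are dominated by the summable sequence $Z_k(\infty)$. Hence $\|\theta(t)\|_1\to0$. ∎
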